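# Multiple Allocation Hub Location in Fixed Dimension: The Best Integrality Gap of Polynomial-Size, Data-Independent Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncapacitated multiple allocation hub location is studied when the points lie in a fixed finite-dimensional normed space and the three legs of a route are priced at fixed positive multiples of their lengths. Demands are arbitrary. We determine the infimum of the integrality gaps of polynomial-size linear formulations whose constraints do not depend on positions, demands or costs.

When hubs have fixed costs, the infimum is 1: valid inequalities involving a bounded number of origin–destination pairs give a gap of at most $1+\varepsilon$. When the number $p$ of hubs is prescribed, the infimum is a geometric constant of the space. It equals $2/\sqrt3$ in the Euclidean plane and $3/2$ in the rectilinear plane. A lifting of bounded order comes arbitrarily close to this constant. Any smaller gap requires size exponential in a power of the number of points, even if solutions that cannot be optimal may be cut off.

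**Key words:** Extended formulations, Hub location, Integrality gap, $p$-hub median, Valid inequalities.

## 0. Introduction

Progress in the exact solution of multiple allocation hub location has come largely from better linear bounds. The four-index model of Campbell (1994) was tightened by Skorin-Kapov et al. (1996), and its polytope was studied by Hamacher et al. (2004). Marín (2005) discarded routings that are not needed for optimality and derived clique facets of the remaining polytope. He classified them by the *boxes* they meet, a box being the set of routing variables of one origin–destination pair. His cuts worked very well on Euclidean data with fixed costs. They worked less well for the $p$-hub median problem, for which he proposed a search for inequalities using the cardinality constraint. More recent strengthenings are due to Landete and Peiró (2024) and Fernández and Zerega (2025).

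This paper determines how far such strengthening can go on geometric instances. The space $X$ and the three positive cost factors are fixed. There are $n$ origins and destinations and $q$ candidate hubs. The constraints of a formulation may depend only on $n$, $q$ and $p$, as in the four-index models. Three results are proved.

1. With fixed costs, the valid inequalities meeting at most $t(\varepsilon)$ boxes have gap at most $1+\varepsilon$ (Theorem 1).
2. With $p$ hubs, every gap above a constant $\gamma(X)$ is achieved by a formulation of polynomial size (Theorem 2).
3. With $p$ hubs, every gap below $\gamma(X)$ requires size $2^{(n+q)^{\Omega(1)}}$ for infinitely many $(n,q,p)$ (Theorem 3).

The planar constant comes from three cities at the corners of a unit equilateral triangle, each with its own hub. Saving one hub costs 1. Saving two, by serving all three cities from the centre, costs $\sqrt3$. A small formulation cannot rule out buying half of the second option. The main work is to show that this is the worst obstruction.

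The closest earlier results are the following. Jost (2023) gave constant-factor algorithms for multiple allocation hub location. Plant location and $p$-median have approximation schemes in fixed dimension (Arora et al., 1998; Cohen-Addad et al., 2021), but these are dynamic programs built from the instance. For general metrics, Hajiaghayi et al. (2026) show that the standard plant location relaxation has gap $1.463\ldots$, and Li and Svensson (2016) bound the gap of a constant Sherali–Adams level for $p$-median by $1+\sqrt3+\varepsilon$. We know of no earlier determination of the thresholds above, even for these two special cases.

Several tools are borrowed. The rounding uses filtering (Lin and Vitter, 1992) and shifting (Baker, 1994). As in Cohen-Addad et al. (2021), a reference solution repairs what a random partition cuts. The lower bound uses the factorization argument of Yannakakis (1991), a theorem of Kothari et al. (2017), and extrapolation to an impossible parameter value in the spirit of Grigoriev (2001).

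Section 1 describes the model and the relaxations. Section 2 contains the rounding lemma and treats fixed costs. Sections 3 and 4 prove the two bounds for the $p$-hub median problem, and Section 5 concludes.

## 1. Details of the Model

Fix $X=(\mathbf R^d,\|\cdot\|)$ and factors $\chi,\alpha,\delta>0$. An instance has a family $N$ of $n$ points and a family $M$ of $q$ candidate hubs in $X$. Different members may share a position. A *commodity* $r=(i,j)\in N^2$ has origin $o_r=i$ and demand $W_r\ge0$, and the demands are not all zero. A *route* $e=(k,m)\in M^2$ has unit cost

$$C_r(e)=\chi\|i-k\|+\alpha\|k-m\|+\delta\|m-j\|.$$

After rescaling the demands, the smallest factor is 1. Let $\kappa$ be the largest. Two facts are used throughout:

- any two of $i,k,m,j$ are at distance at most $C_r(e)$;
- moving one of them a distance $\xi$ changes $C_r(e)$ by at most $2\kappa\xi$.

For nonempty $S\subseteq M$, let $f_r(S)=\min_{e\in S^2}C_r(e)$ and $R(S)=\sum_rW_rf_r(S)$. Constants in $O(\cdot)$ may depend on $X$ and the factors, and in Sections 3 and 4 on a number $\Gamma$. We write $a^+=\max\{a,0\}$.

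### 1.1. BASIC FORMULATION

The binary variables $x_r(e)$ and $y_k$ satisfy

$$\sum_e x_r(e)=1\quad\forall r,\tag{1}$$
$$x_r(e)\le y_k\quad\forall r,\ \forall e,\ \forall k\in e.\tag{2}$$

Put $c_r=\sum_eC_r(e)x_r(e)$, $R(x)=\sum_rW_rc_r$ and $y(A)=\sum_{k\in A}y_k$. The *fixed-cost problem* minimizes $F(y)+R(x)$, where $F(y)=\sum_kF_ky_k$ and $F_k\ge0$. We also write $F(S)=\sum_{k\in S}F_k$. The *$p$-hub median problem* minimizes $R(x)$ subject also to $y(M)=p$. The optimal value is denoted by OPT.

A *relaxation* is a polyhedron $K$ in the $(x,y)$-space with three properties:

- it depends on the instance only through $n,q$ and, where present, $p$;
- its points satisfy $x\ge0$ and (1);
- on every instance, the minimum $z(K)$ of the objective over $K$ is at most OPT.

A relaxation need not contain every feasible solution, so optimality cuts are allowed. Its *size* is the least number of inequalities describing a polyhedron that projects onto it. It has *gap at most $\Gamma$* if $\mathrm{OPT}\le\Gamma z(K)$ on every instance.

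### 1.2. TWO FAMILIES OF RELAXATIONS

Let $Q_t$ be defined by all inequalities that are valid for the binary solutions of (1)–(2) and whose $x$-variables belong to at most $t$ commodities. Any $y$-variables may appear. For each set $B$ of at most $t$ commodities, these inequalities say that $((x_r)_{r\in B},y)$ lies in the convex hull of $q^{2|B|}$ faces of a cube, one for each routing of $B$. Hence $Q_t$ has size $(nq)^{O(t)}$.

Call $(x,y)$ *$t$-local* if every such $B$ has a random routing in which the route of $r$ has law $x_r$ and each hub $k$ is used with probability at most $y_k$. Every point of $Q_t$ is $t$-local.

For the $p$-hub median problem a lifting in the manner of Sherali and Adams (1990) is used. For $|B|\le t$ and each routing $\omega$ of $B$, introduce variables $\mu(B,\omega)$ and $Y_k(B,\omega)$ subject to the following constraints:

- $0\le Y_k(B,\omega)\le\mu(B,\omega)$, with $Y_k(B,\omega)=\mu(B,\omega)$ if $\omega$ uses $k$;
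- $\sum_kY_k(B,\omega)=p\,\mu(B,\omega)$, and $\mu(\emptyset)=1$;
- summing a variable over the route of one $r\in B$ gives the corresponding variable of $B\setminus\{r\}$.

Let $\widehat Q_t$ be the projection given by $x_r(e)=\mu(\{r\},e)$ and $y=Y(\emptyset)$. It is a relaxation of size $(nq)^{O(t)}$, and its points are $t$-local.

If $|B|<t$ and $\mu(B,\omega)>0$, conditioning on $\omega$ gives a 1-local point $(x^\omega,y^\omega)$, where $y^\omega=Y(B,\omega)/\mu(B,\omega)$. It has $y^\omega(M)=p$, and $y^\omega_k=1$ for every hub used by $\omega$. The mean of $x^\omega$ under $\mu(B,\cdot)$ is $x$.

### 1.3. A CONSTANT OF THE SPACE

Define

$$\gamma=\gamma(X)=\sup\left\{\frac{s-1}{\|z_1\|+\dots+\|z_s\|}:\ s\ge2,\ \|z_i-z_j\|\ge1\ \ \forall i\ne j\right\}.\tag{3}$$

LEMMA 1. *Always $1\le\gamma\le2$. In the Euclidean plane $\gamma=2/\sqrt3$, and in the rectilinear plane $\gamma=3/2$.*

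*Proof.* Two points give ratio 1. Summing $\|z_i\|+\|z_j\|\ge1$ over pairs bounds the ratio by $2(s-1)/s$. If the ratio exceeds 1, deleting a point of norm at least 1 does not decrease it. So for upper bounds, only points of the open unit ball need be considered.

The open rectilinear ball holds at most four points at mutual distances at least 1. The points $(\pm\frac12,0)$, $(0,\pm\frac12)$ attain $3/2$.

The open Euclidean disk holds at most five such points. Any network connecting at most five planar points has length at least $\sqrt3/2$ times that of their minimum spanning tree (Gilbert and Pollak, 1968; Pollak, 1978; Du et al., 1985). Applied to the star centred at the origin, this gives $\sum\|z_i\|\ge(s-1)\sqrt3/2$. The equilateral triangle gives equality. □

LEMMA 2. *Let $L\subset X$ be a finite set of at least two distinct points, and let $\rho_\ell$ be the distance from $\ell$ to $L\setminus\{\ell\}$. For every $v\in X$, only $O(1)$ points $\ell$ satisfy $\|v-\ell\|\le\rho_\ell$. Moreover, for $\Gamma\ge\gamma$,*

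$$\sum_{\ell\in L}\left(1-\Gamma\|v-\ell\|/\rho_\ell\right)^+\le1.$$

*Proof.* Take $v=0$, and put $z_\ell=\ell/\rho_\ell$ whenever $\|\ell\|\le\rho_\ell$. Consider two such points with $\rho_{\ell'}\le\rho_\ell$. The convex function $\tau\mapsto\|z_\ell-\tau z_{\ell'}\|$ is at most 1 at 0 and at least 1 at $\rho_{\ell'}/\rho_\ell\in(0,1]$. So it is at least 1 at 1.

The $z_\ell$ therefore lie in the unit ball at mutual distances at least 1, which bounds their number. If $s\ge2$ terms of the sum are positive, (3) bounds it by $s-(s-1)$. □

## 2. Inequalities with Few Boxes

### 2.1. REFERENCE SOLUTIONS

Let $L\subseteq M$ be nonempty and let $(x,y)$ be 1-local. For each $r$ fix a cheapest route $(\ell_r,\ell'_r)$ in $L$, and call its cost $g_r$. Let $G_\ell$ be the set of commodities whose fixed route uses $\ell$. Put

$$w_\ell=\sum_{r\in G_\ell}W_r,\qquad Z_\ell=\sum_{r\in G_\ell}W_r(g_r+c_r),\qquad b_\ell=Z_\ell/w_\ell .$$

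The sets $L$ used below have $w_\ell>0$. Note that $\sum_\ell Z_\ell\le2(R(L)+R(x))$.

The *probe* of $\ell$ is a commodity of $G_\ell$ minimizing $g_r+c_r$. Under $x$, its first hub has expected distance at most $b_\ell$ from $\ell$. Markov's inequality gives

$$y(\{k:\|k-\ell\|\le\rho\})\ge1-b_\ell/\rho\qquad(\rho>0).\tag{4}$$

Suppose that radii $u_\ell\ge0$ are given. Put $L_0=\{\ell:u_\ell=0\}$ and

$$P_r=g_r+10\kappa(u_{\ell_r}+u_{\ell'_r}),\qquad \Pi=\sum_rW_rP_r,$$
$$\bar R(x)=\sum_rW_r\sum_ex_r(e)\min\{C_r(e),P_r\}.$$

If $S$ has a hub within $5u_\ell$ of every $\ell\in L$, then $f_r(S)\le P_r$ for all $r$. Let $\tau_\ell$ be the probability under $x$ that the first hub of the probe of $\ell$ is farther than $u_\ell$ from $\ell$.

### 2.2. ROUNDING

The next lemma holds for arbitrary nonnegative demands and radii, and with any commodities serving as probes.

LEMMA 3. *For $0<\zeta<1/2$ there is $t_0(\zeta)\le\exp(O(\zeta^{-1}\log\zeta^{-1}))$ such that every $t_0(\zeta)$-local point $(x,y)$ has the following properties.*

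*(a) For any fixed costs, some $S$ satisfies*

$$F(S)+R(S)\le F(y)+F(L_0)+\sum_{\ell\in L\setminus L_0}(\tau_\ell+O(\zeta))F_\ell+\bar R(x)+O(\zeta)\Pi .$$

*(b) Some $S\supseteq L_0$ satisfies $R(S)\le\bar R(x)+O(\zeta)\Pi$ and*

$$|S|\le y(M\setminus L_0)+|L_0|+\sum_{\ell\in L\setminus L_0}(\tau_\ell+O(\zeta))+2t_0(\zeta).$$

*Proof.* **Anchors.** Scan $L$ by nondecreasing radius. Select $\ell$ as an *anchor* unless an earlier anchor is within $4u_\ell$ of it. Define the 1-Lipschitz function

$$\varphi(v)=\min_{j\text{ anchor}}(\|v-j\|+u_j).$$

Then $\varphi(\ell)\le5u_\ell$ on $L$, and so $\varphi(o_r)\le P_r$. Distinct anchors are farther apart than four times either radius. Hence $\varphi(k)\ge u_j$ when $k$ is within $u_j$ of the anchor $j$.

The set $S$ will contain a hub within $u_j$ of every anchor $j$. It will therefore have a hub within $\varphi(v)$ of every point $v$, and satisfy $f_r(S)\le P_r$.

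**Types.** Commodities with $P_r=0$ need no further attention. Two other commodities have the same *type* if they have the same value $a=\lfloor\log_2P_r\rfloor$, their origins share a cell of a fixed grid of side $\zeta2^a$, and their destinations also share a cell. Their values $f_r(S)$ then differ by $O(\zeta)P_r$. In each type, choose a *representative* minimizing $\sum_ex_r(e)\min\{C_r(e),P_r\}$.

An *item* is either a representative, with centre $o_r$ and radius $P_r$, or an anchor $j$ with $u_j>0$, with centre $j$ and radius $u_j$. An item of radius $P$ has *level* $\lfloor\log_2P\rfloor$. It *claims* the hubs $k$ of its closed ball with $\varphi(k)>\zeta P$. Such hubs also satisfy $\varphi(k)\le2P$. Thus the levels of two items claiming one hub differ by at most $h=\lceil\log_2(2/\zeta)\rceil$. No hub of $L_0$ is claimed.

**Blocks.** Put $h'=\lceil h/\zeta\rceil$. Delete $h$ consecutive levels out of every $h'$, with a uniformly random offset. For each remaining run of levels, with top level $a$, take a uniformly shifted grid of side $2^a/\zeta$.

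An item is *cut* if its level is deleted or its ball does not lie in one cell of the grid of its run. This has probability $O(\zeta)$. Uncut items with the same run and cell form a *block*. Each hub is claimed in at most one block.

At a given level, a block has $O((2^{h'}/\zeta^3)^d)$ types, because the destination of $r$ is within $P_r$ of its origin. It has $O((2^{h'}/\zeta)^d)$ anchors, by their separation. So a block has at most $t_0=2^{O(h')}$ items.

**Construction.** For each block $Q$, use $t_0$-locality to draw routes for its representatives and for the probes of its anchors. Form a set $S_Q$ as follows.

- For a representative with drawn route $e_r$, include the hubs of $e_r$ that it claims.
- For an anchor $j$, include the first hub of its probe if this is within $u_j$ of $j$, in which case $j$ claims it. Otherwise include $j$.

Let $S$ consist of all the $S_Q$, the cut anchors and $L_0$. It has the promised hub near each anchor.

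If an uncut representative has $C_r(e_r)<P_r$, both hubs of $e_r$ lie in its ball. Each of them is either claimed or within $\zeta P_r$ of $S$. Consequently, for every choice of the outcomes $\omega_Q$ in the blocks,

$$R(S)\le\sum_Q\mathrm{cost}_Q(\omega_Q)+\sum_{r\text{ of a cut type}}W_rP_r+O(\zeta)\Pi.\tag{5}$$

Here $\mathrm{cost}_Q$ is the sum of $\min\{C_r(e_r),P_r\}$ over the representatives in $Q$, each weighted by the total demand of its type. By the choice of representatives, $\sum_Q\mathbf E\,\mathrm{cost}_Q\le\bar R(x)$.

A hub $k$ is included as a claimed hub with probability at most $y_k$. An anchor $j\notin L_0$ is included for another reason with probability at most $\tau_j+O(\zeta)$. Taking expectations proves (a).

For (b), use Markov's inequality to fix a partition in which the middle sum of (5) is $O(\zeta)\Pi$ and $O(\zeta)|L\setminus L_0|$ anchors are cut. Over all choices of a distribution of outcomes for each block, minimize $\sum_Q\mathbf E\,\mathrm{cost}_Q$ subject to

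$$\sum_Q\mathbf E|S_Q|\le y(M\setminus L_0)+\sum_{\ell\in L\setminus L_0}\tau_\ell .$$

The original distributions are feasible. A basic optimal solution is deterministic in all blocks but at most one. Choosing the cheapest outcome in that block adds at most $2t_0$ hubs. □

THEOREM 1. *Fix $X$ and $\chi,\alpha,\delta>0$. For $0<\varepsilon<1/2$ there is $t\le\exp(O(\varepsilon^{-2}\log\varepsilon^{-1}))$ such that $Q_t$ has gap at most $1+\varepsilon$ for the fixed-cost problem, for all $n$ and $q$.*

*Proof.* Put $\zeta=\varepsilon^2$ and $t=t_0(\zeta)$, and let $(x,y)$ be optimal in $Q_t$. Let $L$ be an inclusion-minimal optimal set of hubs, so that every $w_\ell$ is positive. Take $u_\ell=(Z_\ell+F_\ell)/(\varepsilon w_\ell)$. Then $F(L_0)=0$, $\tau_\ell\le\varepsilon$ outside $L_0$, and

$$\Pi\le R(L)+20\kappa\sum_\ell w_\ell u_\ell=O(\mathrm{OPT}/\varepsilon).$$

Lemma 3(a) gives $\mathrm{OPT}\le z(Q_t)+O(\varepsilon)\mathrm{OPT}$. Replacing $\varepsilon$ by a small constant multiple completes the proof. □

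## 3. A Prescribed Number of Hubs: Upper Bound

THEOREM 2. *Fix $X$ and $\chi,\alpha,\delta>0$. For every $\Gamma_0>\gamma(X)$ there is $t$ such that $\widehat Q_t$ has gap at most $\Gamma_0$ for the $p$-hub median problem, for all $n$, $q$ and $p$.*

The proof singles out the reference hubs whose demand is concentrated almost at a point. These are kept open while the rest of the instance is rounded. Any excess over $p$ is then removed by closing some of them, and the factor $\gamma$ is lost only in that step.

Fix $\Gamma\in(\gamma,\Gamma_0)$ and a sufficiently small $\varepsilon>0$. Let $(x,y)$ be optimal in $\widehat Q_t$, where $t$ is chosen in Section 3.5. Then $R(x)\le\mathrm{OPT}$. Assume $\mathrm{OPT}>0$.

### 3.1. THE PRICE OF A HUB

Let $D\le p$ be the largest integer such that some set $S_0$ of $p-D+1$ hubs has $R(S_0)\le2\,\mathrm{OPT}$. Put $\lambda=\mathrm{OPT}/D$. Let $L$ minimize $R(L)+\lambda|L|$ subject to $p-D+1\le|L|\le p$.

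Comparison with an optimal solution gives $R(L)\le2\,\mathrm{OPT}-\lambda$. If $|L|\ge2$, deleting a hub from $L$ raises $R$ by at least $\lambda$. This follows from the choice of $L$ when $|L|>p-D+1$, and from the maximality of $D$ otherwise. The notation of Section 2.1 now refers to this $L$, so $\sum_\ell Z_\ell=O(\lambda D)$.

LEMMA 4. *There is a constant $C_0$ such that $\mathrm{OPT}\le R(S)+C_0\lambda(|S|-p)^+$ for every nonempty $S$.*

*Proof.* Assume $h=|S|-p>0$ and $R(S)<\mathrm{OPT}$. For each hub of $S_0$, mark a nearest hub of $S$. The marked hubs serve $r$ at cost $O(f_r(S)+f_r(S_0))$.

At least $h+D-1$ hubs are unmarked. Delete $h$ of them at random. A given route is destroyed with probability at most $2h/D$, so the expected increase is $O(h/D)\,\mathrm{OPT}$. □

### 3.2. CONCENTRATED HUBS

In Sections 3.2–3.4 assume $|L|\ge2$. Let $\rho_\ell$ be the distance from $\ell$ to the rest of $L$. Rerouting through a nearest hub shows that

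$$\lambda\le4\kappa w_\ell\rho_\ell,\qquad\text{hence}\qquad b_\ell/\rho_\ell\le4\kappa Z_\ell/\lambda.\tag{6}$$

Define

$$U_\ell=\{k\in M:\|k-\ell\|<\rho_\ell/\Gamma\},\qquad A_\ell=\{k\in M:\|k-\ell\|\le(\Gamma-1)\rho_\ell/\Gamma^2\}.$$

Then $A_\ell\subseteq U_\ell$, and the triangle inequality gives $A_\ell\cap U_{\ell'}=\emptyset$ for $\ell'\ne\ell$. By Lemma 2, each hub lies in $O(1)$ sets $U_\ell$.

By (4) and (6), $\sum_\ell(1-y(A_\ell))^+=O(D)$. Therefore

$$y\Big(M\setminus\bigcup_\ell A_\ell\Big)+\sum_\ell(y(A_\ell)-1)^+=p-|L|+\sum_\ell(1-y(A_\ell))^+=O(D).$$

It follows that the numbers

$$a_\ell=Z_\ell/\lambda+(y(U_\ell)-1)^+$$

have sum $O(D)$.

Put $\theta_0=\varepsilon$ and $\theta_{i+1}=\theta_i^{12d+12}$. Among the first $\lceil1/\varepsilon\rceil$ intervals $(\theta_{i+1},\theta_i]$, choose one containing the least total of values $a_\ell$. With $\theta=\theta_i$ and $\eta=\theta^{6d+6}$, this gives

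$$\sum_{\ell:\ \eta^2<a_\ell\le\theta}Z_\ell=O(\varepsilon)\mathrm{OPT}.\tag{7}$$

Note that $\eta\le\varepsilon^{12}$, and that $\eta$ is bounded below in terms of $\varepsilon$ and $d$. Set

$$H=\{\ell\in L:a_\ell\le\eta\},\qquad U=\bigcup_{\ell\in H}U_\ell .$$

Then $|L\setminus H|\le p-|H|=O(D/\eta)$. Every $\ell\in H$ has $b_\ell=O(\eta)\rho_\ell$ and $y(U_\ell)\le1+\eta$.

A commodity $r$ is *tied* to $\ell\in H$ if $r\in G_\ell$ and $g_r+c_r\le\varepsilon^2\rho_\ell$. Its route in $L$ is then $(\ell,\ell)$. The members of $G_\ell$ not tied to $\ell$ have total demand at most $Z_\ell/(\varepsilon^2\rho_\ell)=O(\eta/\varepsilon^2)w_\ell$. Moreover,

$$\varepsilon^2\rho_\ell\le g_r+c_r+\|o_r-\ell\|\qquad\text{if $r$ is not tied to }\ell\in H.\tag{8}$$

For $r\in G_\ell$ this is the definition, and otherwise $\rho_\ell\le\|\ell-\ell_r\|\le\|o_r-\ell\|+g_r$.

Commodities tied to no hub are *free*. Write $R=R^\bullet+R^\circ$ for the contributions of the tied and the free commodities, respectively.

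### 3.3. THE COST OF CLOSING CONCENTRATED HUBS

A route is *far from* $\ell$ if both its hubs are at distance at least $\varepsilon\rho_\ell$ from $\ell$. Let $T_\ell(x)$ be the part of $R(x)$ due to commodities tied to $\ell$ using routes far from $\ell$. Put

$$\nu_\ell=(\chi+\delta)w_\ell\rho_\ell,\qquad \Phi(x)=\frac{\Gamma}{(1-\varepsilon)^2}\sum_{\ell\in H}\frac{T_\ell(x)}{\nu_\ell}.$$

With all the sets above held fixed, $T_\ell$ and $\Phi$ are linear functions with nonnegative coefficients. By (6), $\nu_\ell\ge\lambda/(2\kappa)$. Also $T_\ell(x)\le Z_\ell$, so $\Phi(x)=O(D)$.

LEMMA 5. *(a) $R^\bullet(L)+\sum_{\ell\in H}T_\ell(x)\le R^\bullet(x)+O(\varepsilon)\mathrm{OPT}$.*

*(b) Every 1-local point $(x^*,y^*)$ satisfies $|H|-y^*(U)\le\Phi(x^*)$.*

*Proof.* (a) Let $r$ be tied to $\ell$. Under $x$, its route has a hub outside $A_\ell$ with probability $O(\varepsilon^2)$. Put $\sigma=\sum_{k\in A_\ell}x_r(k,k)$. Counting the distinct hubs of the route gives

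$$1+\eta\ge y(A_\ell)\ge\sigma+2(1-\sigma-O(\varepsilon^2)).$$

Thus $\sigma\ge1-O(\varepsilon^2)$, and the nonnegative numbers $y_k-x_r(k,k)$, $k\in A_\ell$, have sum $O(\varepsilon^2)$.

Let $K_\ell=\{k:\|k-\ell\|\le b_\ell/\varepsilon\}$. Its hubs belong to $A_\ell$ and are closer than $\varepsilon\rho_\ell$ to $\ell$. The probe shows that $y(K_\ell)\ge1-\varepsilon$. On $K_\ell$ we have $C_r(k,k)\le g_r+4\kappa b_\ell/\varepsilon$, so

$$\sum_{k\in K_\ell}y_kC_r(k,k)\le\sum_{k\in K_\ell}x_r(k,k)C_r(k,k)+O(\varepsilon)(g_r+b_\ell).$$

Write $I(k)=\sum_{r\text{ tied to }\ell}W_rC_r(k,k)$. No route on the right is far from $\ell$. Summing over $r$ therefore gives

$$(1-\varepsilon)\min_{k\in K_\ell}I(k)\le\sum_{r\text{ tied to }\ell}W_rc_r-T_\ell(x)+O(\varepsilon)Z_\ell .$$

Replacing $\ell$ by $k\in K_\ell$ cannot lower $R(L)$. It raises the cost of the commodities not tied to $\ell$ by at most $O(\eta/\varepsilon^2)w_\ell b_\ell/\varepsilon=O(\varepsilon)Z_\ell$. Hence $I(\ell)\le I(k)+O(\varepsilon)Z_\ell$. Since $I(\ell)\le Z_\ell$, summing over $H$ proves (a).

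(b) Let $\psi_\ell(k)=1$ if $\|k-\ell\|<\varepsilon\rho_\ell$, and $\psi_\ell(k)=(1-\Gamma\|k-\ell\|/\rho_\ell)^+$ otherwise. The sum $\sum_{\ell\in H}\psi_\ell(k)$ vanishes outside $U$. It is at most 1, by Lemma 2 and because $A_\ell$ misses every other $U_{\ell'}$.

Let $r$ be tied to $\ell$. Suppose that $e$ is far from $\ell$, with its nearer hub at distance $\rho$. Both ends of $r$ are within $\varepsilon\rho$ of $\ell$, so $C_r(e)\ge(1-\varepsilon)(\chi+\delta)\rho$. Thus every route satisfies

$$C_r(e)\,\mathbf 1[e\text{ is far from }\ell]\ \ge\ (1-\varepsilon)\frac{(\chi+\delta)\rho_\ell}{\Gamma}\Big(1-\max_{k\in e}\psi_\ell(k)\Big).$$

The mean of the maximum under $x^*_r$ is at most $\sum_ky^*_k\psi_\ell(k)$. The demand tied to $\ell$ is at least $(1-\varepsilon)w_\ell$. Therefore

$$1-\sum_ky_k^*\psi_\ell(k)\le\frac{\Gamma\,T_\ell(x^*)}{(1-\varepsilon)^2\nu_\ell}.$$

Summing over $H$ proves (b). □

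LEMMA 6. *There is a number $0<\nu\le C_0\lambda$ such that*

$$\nu\Phi(x)\le\Gamma\sum_{\ell\in H}T_\ell(x)+O(\varepsilon)\mathrm{OPT}\tag{9}$$

*and every nonempty $S\supseteq H$ satisfies*

$$\mathrm{OPT}\le R^\circ(S)+R^\bullet(L)+\nu(|S|-p)^++O(\varepsilon)\mathrm{OPT}.\tag{10}$$

*Proof.* For each $\ell\in L$ fix a nearest other hub $\ell^+\in L$. Let $H'=\{\ell\in H:\ell^+\in H\}$. By Lemma 2, a hub equals $\ell^+$ for only $O(1)$ hubs $\ell$, so $|H\setminus H'|=O(D/\eta)$.

Put $m=\lceil D/\eta\rceil$. If at least $m$ hubs of $H'$ have $\nu_\ell<C_0\lambda$, let $\nu$ be the $m$th smallest value $\nu_\ell$ in $H'$. Otherwise let $\nu=C_0\lambda$.

Only $O(D/\eta)$ hubs of $H$ have $\nu_\ell<\nu$. Their values $Z_\ell$ have sum $O(\varepsilon)\mathrm{OPT}$: use (7) for those with $a_\ell>\eta^2$, and $Z_\ell\le\eta^2\lambda$ for the others. Since $\nu/\nu_\ell=O(1)$ always, (9) follows.

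For (10), note that $R(S)\le R^\circ(S)+R^\bullet(L)$. Put $h=|S|-p$. By Lemma 4 we may assume $h>0$ and $\nu<C_0\lambda$. We may also assume $R^\circ(S)<\mathrm{OPT}$ and $\nu h<\mathrm{OPT}$, so that $h<2\kappa D$.

Take $m$ hubs of $H'$ with $\nu_\ell\le\nu$. The graph on them with edges $\ell\ell^+$ is 3-colourable, since no subgraph has more edges than vertices. From a colour class of size at least $m/3$, delete $h$ hubs at random. Replace each use of a deleted hub $\ell$ by $\ell^+$, which remains open.

The tied commodities pay at most $\nu h$ more than $R^\bullet(L)$. If the best route in $S$ of a free commodity $r$ uses $\ell\in H$, then (8) gives $\rho_\ell\le(g_r+c_r+f_r(S))/\varepsilon^2$. That hub is deleted with probability $O(\eta)$. So the expected increase for the free commodities is $O(\eta/\varepsilon^2)\mathrm{OPT}$. □

### 3.4. THE FREE COMMODITIES

Define $\pi:M\to M$ by sending each $k\in U$ to some $\ell\in H$ with $k\in U_\ell$, and fixing the other hubs. If $k\in U_\ell$, every other hub of $L$ is at distance at least $(\Gamma-1)\|k-\ell\|$ from $k$. Hence

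$$\|k-\pi(k)\|=O(\mathrm{dist}(k,L)).\tag{11}$$

Let $x'$ be the image of $x$ under $\pi$. Let $y'$ equal 1 on $H$, 0 on $U\setminus H$, and $y$ elsewhere. Then $(x',y')$ is $t$-local.

Keep the same probes. Take $u_\ell=0$ on $H$ and $u_\ell=\lambda/(\varepsilon w_\ell)$ on $L\setminus H$. From now on, $\Pi$ and $\bar R$ count only the free commodities, and $\tau_\ell$ refers to $x'$.

LEMMA 7. *With these choices,*

$$\Pi=O\Big(\frac{\mathrm{OPT}}{\varepsilon\eta}\Big),\qquad\sum_{\ell\in L\setminus H}\tau_\ell=O(\varepsilon D),\qquad\bar R(x')\le R^\circ(x)+O(\varepsilon)\mathrm{OPT}.$$

*Proof.* The first bound follows from $\Pi\le R(L)+20\kappa|L\setminus H|\lambda/\varepsilon$. By (11), $\tau_\ell=O(b_\ell/u_\ell)=O(\varepsilon Z_\ell/\lambda)$, which gives the second.

Again by (11), $C_r(\pi e)=O(C_r(e)+g_r)$. So, by (7), the commodities in sets $G_\ell$ with $\eta<a_\ell\le\theta$ contribute $O(\varepsilon)\mathrm{OPT}$ to $\bar R(x')$.

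Only $O(D/\theta)$ hubs have $a_\ell>\theta$. Hence the remaining free commodities have $\sum W_rP_r=O(\mathrm{OPT}/(\varepsilon\theta))$. Put $\xi=\varepsilon^2\theta$, so that $\sqrt\eta\le\xi^{d+1}$. It suffices to show that each remaining $r$ satisfies

$$\sum_ex_r(e)\min\{C_r(\pi e),P_r\}\le c_r+O(\varepsilon)(g_r+c_r)+O(\xi)P_r .\tag{12}$$

Only routes with $C_r(e)<P_r$ can cause an increase. Let $k\in U$ lie on such a route, and put $\ell=\pi(k)$. There are three cases.

1. If $\|k-\ell\|\le\xi P_r$, moving $k$ to $\ell$ costs $O(\xi)P_r$.
2. If $\|k-\ell\|\le\sqrt\eta\,\rho_\ell$, then (8) gives $\rho_\ell\le2(g_r+c_r+C_r(e))/\varepsilon^2$. The move costs $O(\varepsilon)(g_r+c_r+C_r(e))$.
3. Otherwise $\rho_\ell>\xi P_r$, and $\|\ell-o_r\|=O(P_r)$ by (11). Such hubs $\ell$ are more than $\xi P_r$ apart, so there are $O(\xi^{-d})$ of them. For each, the hubs of $U_\ell$ farther than $\sqrt\eta\,\rho_\ell$ from $\ell$ have $y$-mass $O(\sqrt\eta)$, by (4) and $y(U_\ell)\le1+\eta$. This case therefore has probability $O(\xi)$, and the truncated cost is at most $P_r$.

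Together the three cases give (12). □

### 3.5. PROOF OF THEOREM 2

If $|L|=1$, then $p=D$. In that case take $H=U=\emptyset$, $\eta=\varepsilon$, $\Phi=0$, $\nu=C_0\lambda$ and $\pi$ the identity, with the radii of Section 3.4. The conclusions of Lemmas 5–7 then hold directly, and so does $p-|H|=O(D/\eta)$.

Put $\zeta=\varepsilon^2\eta$. We construct a random $S\supseteq H$ such that

$$\mathbf E\,R^\circ(S)\le\bar R(x')+O(\zeta)\Pi,\qquad\mathbf E(|S|-p)^+\le\Phi(x)+O(\varepsilon D).\tag{13}$$

**Case 1: $D\ge t_0(\zeta)/\varepsilon$.** Take $t\ge t_0(\zeta)$ and apply Lemma 3(b) to $(x',y')$ with the free demands. The cost is as required, and by Lemma 7,

$$|S|\le y(M\setminus U)+|H|+O(\varepsilon D)=p+|H|-y(U)+O(\varepsilon D).$$

Lemma 5(b) gives (13).

**Case 2: $D<t_0(\zeta)/\varepsilon$.** By Lemma 5(b),

$$y(M\setminus U)\le p-|H|+\Phi(x)=O(D/\eta).$$

Put $m=\lceil(1+y(M\setminus U))/\zeta\rceil$. Both $m$ and $|L\setminus H|$ are bounded independently of the instance. Take $t$ larger than a bound on their sum.

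Draw free commodities $r_1,\dots,r_m$ independently, with probabilities $W_rP_r/\Pi$. (If $\Pi=0$, use arbitrary commodities. The cost bound then follows from $f_r(S)\le P_r$ alone.) Use $\mu$ to draw a joint routing of these commodities and the probes of $L\setminus H$. Choose $i\in\{1,\dots,m\}$ uniformly, and let $\omega$ be the restriction of the routing to the probes and $r_1,\dots,r_{i-1}$. Let $S$ consist of:

- the hubs of $H$;
- the hubs outside $U$ used by $\omega$;
- each $\ell\in L\setminus H$ for which the $\pi$-image of the first hub of its probe is farther than $u_\ell$ from $\ell$.

Then $f_r(S)\le P_r$ for every $r$.

Call an index *new* if its route uses a hub outside $U$ that no earlier index uses. The expected number of new indices is at most $y(M\setminus U)$, so $i$ is new with probability at most $\zeta$. If $i$ is not new, $S$ contains the $\pi$-image of the route $e_i$ of $r_i$. Hence

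$$\frac{f_{r_i}(S)}{P_{r_i}}\le\frac{\min\{C_{r_i}(\pi e_i),P_{r_i}\}}{P_{r_i}}+\mathbf 1[i\text{ is new}].$$

The marginals of $\mu$ are consistent, so $r_i$ is independent of $S$ and, given $r_i$, the route $e_i$ has law $x_{r_i}$. Taking expectations and multiplying by $\Pi$ proves the first part of (13).

Now condition on $\omega$. By Lemma 5(b), the first two kinds of hubs number at most

$$|H|+y^\omega(M\setminus U)=p+|H|-y^\omega(U)\le p+\Phi(x^\omega).$$

The quantity $\Phi(x^\omega)$ is nonnegative and has mean $\Phi(x)$. The expected number of hubs of the third kind is $\sum\tau_\ell=O(\varepsilon D)$. This proves the second part.

**Conclusion.** Since $\eta$ takes one of finitely many values, a single $t$ covers both cases for all instances. Take expectations in (10), and use (13), Lemma 7, (9) and Lemma 5(a):

$$\mathrm{OPT}\le R^\circ(x)+R^\bullet(L)+\Gamma\sum_{\ell\in H}T_\ell(x)+O(\varepsilon)\mathrm{OPT}\le\Gamma R(x)+O(\varepsilon)\mathrm{OPT}.$$

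For small $\varepsilon$ this gives $\mathrm{OPT}\le\Gamma_0R(x)$. □

## 4. A Prescribed Number of Hubs: Lower Bound

THEOREM 3. *Fix $X$ and $\chi,\alpha,\delta>0$, and let $1\le\Gamma<\gamma(X)$. There is $c>0$ such that, for infinitely many $(n,q,p)$, every relaxation of the $p$-hub median problem with gap at most $\Gamma$ has size at least $2^{(n+q)^c}$.*

Some background is needed. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. For a function $f\ge0$ of several bits, $\deg f$ is its degree as a multilinear polynomial. The number $\deg_+f$ is the least $h$ such that $f$ is a sum of nonnegative functions of at most $h$ bits each.

THEOREM 4 (Kothari et al., 2017, Theorem 1.7 of the arXiv version). *There are constants $c_1,C_1>0$ and maps $\mathrm{IP}_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. Let $f\ge0$ be a function of $n_0$ bits with mean 1, and let $b\ge C_1\log n_0$. Then the matrix with entries*

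$$f\big(\mathrm{IP}_b(v_1,v'_1),\dots,\mathrm{IP}_b(v_{n_0},v'_{n_0})\big),\qquad v,v'\in(\{0,1\}^b)^{n_0},$$

*has nonnegative rank at least $2^{c_1b(\deg_+(f+1/n_0)-8\deg f)}$.*

### 4.1. A SYSTEM WITH ONE HUB TOO FEW

Choose $z_1,\dots,z_s$ as in (3) so that $\Lambda=\sum\|z_i\|$ satisfies $\Lambda/(s-1)<1/\Gamma$. Necessarily $s\ge3$. In this section $D\ge s$ is a large integer and $A=sD^3$.

Take $A$ *ports*, divided into $D^3$ ordered groups of $s$, and $A-1$ *slots*. Build a bipartite graph of *sites* and *servers* as follows.

- For each port $g$ there is a path through sites $c_{g,0},\dots,c_{g,A-1}$, with one server between consecutive sites.
- For each slot $h$ there is a path through servers $k_{0,h},\dots,k_{A,h}$, with one site between consecutive servers.
- For $g,h\ge1$, the site $c_{g,h}$ is also joined to $k_{g,h}$.

There are $p=2A^2-A-1$ servers and $p+1$ sites. The *leader* of a group is the server adjacent to $c_{g,0}$, where $g$ is the first port of the group.

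Give each group a centre $o\in X$, and put the sites $c_{g,0}$ of its ports at $o+z_1,\dots,o+z_s$. Choose the centres and the other sites so that all sites are at mutual distances at least 1, within a region of diameter $D^{O(1)}$.

In a *configuration*, each server picks the position of an adjacent site, and each site picks an adjacent server. In addition, a leader may pick the centre of its group, and a site $c_{g,0}$ may pick the leader of its group. There are at most three options for each pick. Encode it by two bits, using a surjection onto the options.

Let $f$ be the sum, over the sites, of the distance from the site to the position of the server it picks. Each term depends on at most eight bits, and some two sites pick the same server. Hence

$$\deg f\le8,\qquad1\le f\le D^{O(1)}.$$

LEMMA 8. *There is a linear functional $\tilde{\mathbf E}$ on functions of the bits that is nonnegative on every nonnegative function of at most $D/2$ bits and satisfies*

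$$\tilde{\mathbf E}1=1,\qquad\tilde{\mathbf E}f=\frac{\Lambda}{s-1}+\frac{2\Lambda}{D}.$$

*Proof.* **From matchings to configurations.** Consider a matching between ports and slots, and say that unmatched elements have partner 0. From the path of port $g$ remove $c_{g,h}$, where $h$ is its partner. From the path of slot $h$ remove $k_{g,h}$, where $g$ is its partner. What remains of each path has a unique perfect matching. Add the edges $c_{g,h}k_{g,h}$ of the matched pairs, and let the two ends of each of these matching edges pick each other.

A leftover server $k_{0,h}$ picks its neighbour, and a leftover site $c_{g,0}$ picks its leader. There is one exception: if the first port of a group is matched and the second is not, the leader picks the centre. Fix one encoding of each option.

Every pick is determined by the partners of at most two ports or slots. On these configurations, $f$ is a sum of one term per group, determined by the partners of its $s$ ports. The term is 0 if all of them are matched, and $\Lambda$ if only the first is matched.

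**Elementary events.** An *elementary event* prescribes $a$ matched pairs, $b$ unmatched slots and $c$ unmatched ports, all disjoint, with $a+b+c\le D$. A function of at most $D$ partners is a linear combination of indicators of such events. The coefficients can be taken nonnegative when the function is nonnegative. So it suffices to obtain nonnegativity on elementary events.

For a nonempty set $V$ of ports, choose uniformly a matching that covers exactly the ports outside $V$. Suppose that $V$ contains the $c$ prescribed unmatched ports and avoids the $a$ matched ones. Then the event has probability $(|V|-1)_b/(A-1)_{a+b}$, where $(u)_b$ is the falling factorial. Otherwise it has probability 0.

Let $\mathbf E_j$ be the expectation when $V$ is a uniformly random set of $j\ge1$ ports. It gives the event the value

$$\frac{(j)_c\,(A-j)_a}{(A)_{a+c}}\cdot\frac{(j-1)_b}{(A-1)_{a+b}},$$

a polynomial in $j$ of degree at most $D$. The functional

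$$\mathbf E_0=\sum_{j=1}^{D+1}(-1)^{j-1}\binom{D+1}{j}\mathbf E_j$$

evaluates this polynomial at $j=0$. The result is 0 if $c>0$, and $(-1)^bb!/(A-1)_{a+b}$ if $c=0$. In particular, $\mathbf E_01=1$ and $\mathbf E_0f=0$.

**Cancelling the negative values.** Let $\mathbf E^{(i)}$ be the expectation when $V$ consists of all ports but the first in each of $i$ distinct random groups. Then $\mathbf E^{(i)}f=i\Lambda$. An elementary event with $c=0$ has probability at least

$$\Big(1-\frac{i}{D^2}\Big)\binom{(s-1)i-1}{b}\frac{b!}{(A-1)_{a+b}}.$$

Put $\pi_1=1/(s-1)$, $\pi_2=2/D^2$ and $\pi_0=1-\pi_1-\pi_2>0$. Define

$$\tilde{\mathbf E}=\pi_0\mathbf E_0+\pi_1\mathbf E^{(1)}+\pi_2\mathbf E^{(D)}.$$

Its values on 1 and $f$ are as stated. Only events with $c=0$ and $b$ odd could receive a negative value. For $b=1$ this is excluded by

$$\pi_1(1-D^{-2})(s-2)\ge1-\pi_1-D^{-2}\ge\pi_0 .$$

For $3\le b\le D$ we have $\binom{(s-1)D-1}{b}\ge\binom{2D-1}{2}\ge D^2$, and $\pi_2(1-1/D)D^2\ge1\ge\pi_0$. □

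### 4.2. PROOF OF THEOREM 3

There is a constant $\beta>0$ such that $\tilde{\mathbf E}f<1/\Gamma-\beta$ for all large $D$. The function $f-1/\Gamma$ is nonnegative and not identically zero, and its mean $\bar f$ is at most $D^{O(1)}$. Add unused bits until their total number $n_0=D^{O(1)}$ exceeds $\bar f/\beta$. Lemma 8 then gives

$$\deg_+\big((f-1/\Gamma)/\bar f+1/n_0\big)>D/2 .$$

Take $b=\lceil C_1\log n_0\rceil$, and write $\mathrm{IP}(v,v')$ for the blockwise application of $\mathrm{IP}_b$. By Theorem 4, for large $D$ the matrix

$$\big(f(\mathrm{IP}(v,v'))-1/\Gamma\big)_{v,v'}\tag{14}$$

has nonnegative rank greater than $2^D$.

**Instances and solutions.** For a site or server $a$, let $v_a\in\{0,1\}^{2b}$ denote the two blocks of $v$ belonging to its pick. Let $N$ consist of the pairs $(c,u)$ and $M$ of the pairs $(k,u)$, where $c$ is a site, $k$ is a server and $u\in\{0,1\}^{2b}$. Then $n,q\le D^{O(1)}$.

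Each $v'$ defines an instance. The point $(c,u)$ lies at site $c$, and the candidate $(k,u)$ lies at the position encoded by $\mathrm{IP}(u,v'_k)$. The commodity from $(c,v'_c)$ to itself has demand $1/(\chi+\delta)$, and all other demands are zero.

Each of these $p+1$ commodities pays at least the distance to its nearest open hub, and two of them share a nearest hub. Thus $\mathrm{OPT}\ge1$.

Each $v$ defines a solution. It opens the $p$ hubs $(k,v_k)$. The commodity from $(c,u)$ to itself uses only the hub $(k,v_k)$, where $k$ is the server encoded by $\mathrm{IP}(v_c,u)$. The other commodities are routed arbitrarily through open hubs. The cost of solution $v$ in instance $v'$ is exactly $f(\mathrm{IP}(v,v'))$.

**These routings cannot be cut off.** Let $K$ be any relaxation and fix $v$. Consider an auxiliary instance in which the candidates have distinct positions and each point of $N$ lies at the hub that solution $v$ assigns to it. Give demand 1 to each commodity $(i,i)$ and 0 to the others.

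This instance has optimum 0, so $K$ has a point of cost 0. By (1) and $x\ge0$, that point agrees with solution $v$ on all commodities $(i,i)$. Its cost in every instance $v'$ is therefore $f(\mathrm{IP}(v,v'))$.

**Factorization.** Suppose that $K$ has gap at most $\Gamma$ and is the projection of a polyhedron with $m$ inequalities. The objective of instance $v'$, minus $1/\Gamma$, is nonnegative on that polyhedron. By Farkas' lemma, it equals there a nonnegative constant plus a nonnegative combination of the $m$ slacks.

Evaluate this identity at a preimage of the point found for each $v$. It shows that (14) has nonnegative rank at most $m+1$. Hence $m\ge2^D\ge2^{(n+q)^c}$ for a suitable $c>0$. □

## 5. Conclusions

In a fixed normed space with fixed positive cost factors, the two classical versions of multiple allocation hub location respond differently to strengthening. With fixed costs, inequalities on boundedly many boxes bring the linear bound arbitrarily close to the optimum, whatever the size of the instance. With a prescribed number of hubs, data-independent linear formulations of polynomial size have limiting gap exactly $\gamma(X)$. In the Euclidean plane this is $2/\sqrt3\approx1.155$, and neither auxiliary variables nor data-independent optimality cuts can lower it.

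The lower bound uses only commodities $(i,i)$, and restricting these to one-hub routes can only improve the upper bounds. The same thresholds therefore hold for plant location and for the discrete weighted $p$-median problem.

The results have limits. The values of $t$ obtained here are far too large for computation, and the smallest useful families of inequalities remain to be identified. Theorem 3 needs $p$ to grow with the instance. It does not cover semidefinite formulations, or formulations that place demands or distances in the constraints.
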